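# How narrow can a confidence band for a unimodal probability mass function be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balabdaoui and Jankowski proposed confidence bands for a unimodal probability mass function (pmf) on the observed values. The bands are centred at the maximum likelihood estimator $\hat p_n$ and have width proportional to $\hat p_n^{\beta}$. The authors conjectured that their finite-support theory extends to infinite supports when $\beta<1/2$. We show that the bands are asymptotically valid at every unimodal pmf of infinite support if and only if $\beta\le 1/2$. They are valid locally uniformly at all such pmfs if and only if $\beta=1/2$.

We then find the smallest possible width. At every unimodal $p_0$ of infinite support, the local minimax error in studentized supremum norm, over explicit shrinking neighbourhoods, is $(1+o(1))\sqrt{2\log L_n}$. Here $L_n$ is the number of distinct values of $\lfloor\sqrt{np_0(j)}\rfloor$. The estimator $\hat p_n$ and a data-driven band attain this bound. Finally, if the likelihood is maximized over the known support, the conjectured limit requires a tail condition, and we find its sharp exponent.

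## 1 Introduction

Counts and discretized waiting times often have a few large probabilities followed by a long tail of small ones. A band of constant width says little about that tail, so it is natural to let the width shrink with the estimated probability. With infinitely many possible values this is delicate, because the sparsely observed cells do not disappear as the sample grows.

Jankowski and Wellner (2009) showed that the maximum likelihood estimator (MLE) of a decreasing pmf is never further from the truth than the empirical pmf, in any $\ell_k$ norm. Balabdaoui and Jankowski (2016), henceforth BJ, studied the unimodal MLE $\hat p_n$, with unknown mode and support. They proposed bands of width proportional to $\hat p_n^\beta$. They proved asymptotic validity for $\beta=0$ under a logarithmic moment condition, and for $\beta>0$ when the support is finite. Their Remark 6.2 conjectures the extension to infinite supports for $\beta<1/2$, and points to the condition $\sum p_0^{1-2\beta}<\infty$.

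Shape-constrained bands for densities and regression functions are due to Hengartner and Stark (1995), Dümbgen (2003), and Yang and Barber (2019). Durot, Kulikov and Lopuhaä (2012) found the limit law of the supremum error of Grenander-type estimators under smoothness assumptions. For unconstrained pmfs, distribution-dependent results in the unweighted supremum norm appear in Kontorovich and Painsky (2025) and Cohen, Kontorovich and Livshitz (2026), and for testing in Kotekal, Chhor and Gao (2024). To our knowledge, this literature neither settles the conjecture nor gives the optimal studentized error for a unimodal pmf. We do both.

Section 2 defines the estimator and the bands. Section 3 determines the admissible exponents. Section 4 gives the lower bound on the width and a band that attains it. Section 5 treats the known-support MLE. The proofs are in the Appendices. Results of BJ are numbered as in their manuscript of October 5, 2015.

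## 2 The estimator and the bands

### 2.1 The unimodal maximum likelihood estimator

Only the order of the support points matters, so we take the support $S$ to be an interval of $\mathbb Z$ with at least two points. Let $\mathcal U(S)$ be the set of unimodal pmfs with support $S$. For an i.i.d. sample of size $n$, let $\bar p_n$ be the empirical pmf and $S_n$ its support. We write $p(A)=\sum_{j\in A}p(j)$.

The MLE $\hat p_n$ maximizes the likelihood over unimodal pmfs on the ordered set $S_n$. The known-support MLE $\check p_n$ maximizes it over unimodal pmfs on $S$, with zeros allowed. The support of $\check p_n$ is the integer range of the sample. Ties may be broken by any rule.

As in BJ, $\mathrm{iso}$, $\mathrm{anti}$ and $\mathrm{uni}$ denote least squares projection onto increasing, decreasing and unimodal vectors. Monotonicity is always meant in the weak sense. The operator $\mathrm{uni}_\kappa$ applies $\mathrm{iso}$ before position $\kappa$ and $\mathrm{anti}$ from $\kappa$ on.

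Given $p_0\in\mathcal U(S)$ with set of modes $\mathcal M$, the operator $\varphi$ acts separately on each maximal interval on which $p_0$ is constant. It applies $\mathrm{iso}$ to the left of $\mathcal M$, $\mathrm{uni}$ on $\mathcal M$, and $\mathrm{anti}$ to the right.

### 2.2 Global confidence bands

Fix $\alpha\in(0,1)$ and $\beta\ge0$, and let $Z,Z_j$ be independent standard normal variables. For a pmf $f$, put
$$\mathbb W_f(j)=\sqrt{f(j)}\,Z_j-f(j)\,\xi,\qquad \xi=\sum_i\sqrt{f(i)}\,Z_i\sim N(0,1),$$
and define
$$G_\beta(f)=\sup_{f(j)>0}\frac{|\mathbb W_f(j)|}{f(j)^\beta},\qquad T_\beta(f,p)=\sqrt n\sup_{f(j)>0}\frac{|f(j)-p(j)|}{f(j)^\beta}.$$
Let $q_\beta(f)$ be the $(1-\alpha)$-quantile of $G_\beta(f)$. Ignoring Monte Carlo error in this quantile, the band of BJ is
$$\hat p_n(j)\pm q_\beta(\hat p_n)\,\hat p_n(j)^\beta/\sqrt n,\qquad j\in\operatorname{supp}(\hat p_n).\tag{2.1}$$
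Its coverage probability is $\gamma_{n,\beta}(p)=P_p\{T_\beta(\hat p_n,p)\le q_\beta(\hat p_n)\}$.

We call the band *valid* at $p_0$ if $\liminf_n\gamma_{n,\beta}(p_0)\ge1-\alpha$. We call it *locally honest* at $p_0$ if $\liminf_n\gamma_{n,\beta}(p_n)\ge1-\alpha$ for every sequence $p_n\in\mathcal U(S)$ converging pointwise to $p_0$.

## 3 The admissible exponents

The conjecture of BJ holds for $\hat p_n$ with no moment or summability condition.

**Theorem 3.1.** *Let $0\le\beta<1/2$ and $p_0\in\mathcal U(S)$. Then*
$$\frac{\sqrt n(\hat p_n-p_0)}{\hat p_n^{\beta}}\,1_{\{\hat p_n>0\}}\ \Rightarrow\ \frac{\varphi[\mathbb W_{p_0}]}{p_0^{\beta}}\quad\text{in }\ell_\infty(S).$$
*Moreover, $q_\beta(\hat p_n)\to q_\beta(p_0)$ in probability, and the band (2.1) is valid at $p_0$.*

When $\beta=1/2$ and $S$ is infinite, $G_\beta(p_0)$ is almost surely infinite. The band nevertheless remains valid, and in a stronger sense.

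**Theorem 3.2.** *If $S$ is infinite and $\beta=1/2$, the band (2.1) is locally honest at every $p_0\in\mathcal U(S)$.*

Two examples show that no other exponent has this property.

**Theorem 3.3.** *Fix any $\alpha\in(0,1)$.*

1. *If $\beta>1/2$ and $p_0$ is a Poisson pmf, then $\liminf_n\gamma_{n,\beta}(p_0)<1-\alpha$.*
2. *If $0\le\beta<1/2$ and $\delta>0$, there are a decreasing pmf $p_0$ with support $\{1,2,\dots\}$ and a finitely supported $h$ with the following properties: $p_n=p_0+h/\sqrt n$ is a decreasing pmf for large $n$, and $\limsup_n\gamma_{n,\beta}(p_n)\le\delta$.*

**Corollary 3.4.** *The band (2.1) is valid at all unimodal pmfs of infinite support if and only if $\beta\le1/2$. It is locally honest at all of them if and only if $\beta=1/2$.*

The second example includes the constant-width band. In it, noise on a long plateau attracts the estimated mode, and the true peak is flattened. A logarithmic cost of an unknown mode is known for squared error (Gao, Han and Zhang, 2020). Baraud (2026) displaces the least squares mode using one observation of very large variance. Here the competing cells have asymptotically equal variances.

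**Remark 3.5.** Theorem 3.2 depends on the shape constraint. Let $p_0(j)\propto j^{-a}$ for $j\ge1$, with $a>1$. There are $n^{1/a-o(1)}$ cells whose expected count lies between $(\log n)/(4a)$ and $(\log n)/(2a)$, and their total mass tends to zero. In the Poisson approximation (P1) of Appendix A, each is observed exactly once with probability at least $n^{-1/(2a)}$. Hence $T_{1/2}(\bar p_n,p_0)\ge(\log n)/(4a)-1$ with probability tending to one, whereas $q_{1/2}(\bar p_n)=O(\sqrt{\log n})$. The same band built from the empirical pmf therefore has coverage tending to zero.

## 4 The optimal width

For a pmf $f$, call $\lfloor\sqrt{nf(j)}\rfloor$ the *level* of the cell $j$. Let $L_n(f)$ be the number of distinct levels on the support of $f$. Since $\sum_{k<L_n(f)}k^2\le n$, we have
$$L_n(f)\le1+(3n)^{1/3}.\tag{4.1}$$

Fix $p_0\in\mathcal U(S)$ with $S$ infinite. Then $p_0$ takes infinitely many values, so
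$$c_n=\sqrt{2\log L_n(p_0)}\to\infty.$$
Let $\rho_n$ satisfy $\rho_n/c_n\to\infty$ and $\log\rho_n=o(c_n^2)$; one choice is $\rho_n=\log L_n(p_0)$. Define
$$\mathcal B_n=\Big\{p\in\mathcal U(S):\ \sup_j\big|\sqrt{p(j)}-\sqrt{p_0(j)}\big|\le\rho_n/\sqrt n\Big\}.$$
By (4.1), $\rho_n=n^{o(1)}$, so these neighbourhoods shrink to $p_0$.

**Theorem 4.1.** *Let $S$ be infinite, $p_0\in\mathcal U(S)$ and $\eta\in(0,1)$. Let $\mathcal J_n(j)$, $j\in S_n$, be any intervals computed from the sample. Let $E_n(p)$ be the event that*
$$p(j)\in\mathcal J_n(j)\quad\text{and}\quad \operatorname{length}\mathcal J_n(j)\le2(1-\eta)\,c_n\sqrt{p(j)/n}$$
*for all $j\in S_n$ with $np(j)\ge c_n^{12}$. Then $\inf_{p\in\mathcal B_n}P_p(E_n(p))\to0$. In particular, every estimator $f_n$ that is positive on $S_n$ satisfies*
$$\inf_{p\in\mathcal B_n}P_p\{T_{1/2}(f_n,p)\le(1-\eta)c_n\}\to0.$$

The bound is attained by counting the levels of the MLE. Put $\hat c_n=\sqrt{2\log L_n(\hat p_n)}$.

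**Theorem 4.2.** *Let $S$ be infinite, and let $p_n\in\mathcal U(S)$ converge pointwise to $p_0\in\mathcal U(S)$. Under $p_n$,*
$$P\Big\{T_{1/2}(\hat p_n,p_n)\le\sqrt{2\log L_n(p_n)}+\tfrac52\Big\}\to1,\qquad \hat c_n-\sqrt{2\log L_n(p_n)}\xrightarrow{P}0.$$
*Consequently, uniformly over $\mathcal B_n$, we have $\hat c_n/c_n\to1$ in probability, and the band*
$$\hat p_n(j)\pm(\hat c_n+3)\sqrt{\hat p_n(j)/n},\qquad j\in S_n,\tag{4.2}$$
*has coverage tending to one.*

Thus the MLE is locally asymptotically minimax, with the exact constant, at every unimodal pmf of infinite support. This is a first-order statement about the largest standardized width. It does not exclude shorter intervals at some cells.

**Remark 4.3.** For $p_0(j)\propto j^{-a}$ with $a>1$, consecutive values of $\sqrt{np_0(j)}$ differ by at least one up to $j\asymp n^{1/(a+2)}$. At that point the values are themselves of order $n^{1/(a+2)}$. Hence
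$$c_n^2\sim\frac{2\log n}{a+2}.$$
In contrast, $|S_n|$ is of order $n^{1/a}$, and (B.2) with a union bound gives $q_{1/2}(\hat p_n)^2\sim(2/a)\log n$ in probability. So (2.1) with $\beta=1/2$ is asymptotically wider than (4.2) by the factor $\sqrt{1+2/a}$.

By (4.1), the deterministic multiplier $\sqrt{(2/3)\log n}+3$ gives a locally honest band at every unimodal pmf of infinite support. Letting $a\downarrow1$ in Theorem 4.1 shows that $2/3$ cannot be lowered, whatever estimator is used.

## 5 When the true support is known

Unlike $\hat p_n$, the estimator $\check p_n$ can take positive values far below $1/n$. Its band also extends to the unobserved cells within the range of the sample. This changes the answer.

**Theorem 5.1.**

1. *Let $0<\beta<1/2$ and $p_0\in\mathcal U(S)$. Suppose that $p_0(j)=o(|j|^{-1/(1-2\beta)})$, as holds when $\sum p_0^{1-2\beta}<\infty$. Then Theorem 3.1 holds with $\check p_n$ in place of $\hat p_n$.*
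2. *Let $0<\beta\le1/2$. There is a decreasing pmf $p_0$, with $\sum p_0^{s}<\infty$ for all $s>1-2\beta$, for which $T_\beta(\check p_n,p_0)$ is not tight and*
$$\liminf_nP_{p_0}\{T_\beta(\check p_n,p_0)\le q_\beta(\check p_n)\}=0.$$

For this version of the MLE, the conjecture is therefore true with the summability condition and false without it. The exponent $1-2\beta$ cannot be increased.

# Appendices

## A Technical results

We write "w.h.p." for "with probability tending to one".

### A.1 Standard facts

Monotone fits consist of block averages, and can be computed by pooling adjacent violators in any order. If $\mathrm{Av}(u,v)$ is the average of $y_u,\dots,y_v$, then $\mathrm{anti}[y]_j=\min_{u\le j}\max_{v\ge j}\mathrm{Av}(u,v)$. Hence $\mathrm{anti}$ preserves the coordinatewise order, and
$$\min_{u\le j}\mathrm{Av}(u,j)\le\mathrm{anti}[y]_j\le\max_{v\ge j}\mathrm{Av}(j,v).\tag{A.1}$$
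The MLE among pmfs that increase before $\kappa$ and decrease from $\kappa$ on is $\mathrm{uni}_\kappa[\bar p_n]$. See Robertson, Wright and Dykstra (1988, Chapter 1) and BJ, Proposition 2.3.

We use two Poisson approximations.

**(P1)** Under $p$, the counts in a set $A$ are within total variation distance $p(A)$ of independent Poisson variables with the same means. This is the binomial bound of Barbour and Hall (1984), applied to the total count in $A$.

**(P2)** If $N\sim\mathrm{Poisson}(\lambda)$, $\lambda\to\infty$ and $0\le y=o(\lambda^{1/6})$, then $P\{\pm(N-\lambda)>y\sqrt\lambda\}\sim P(Z>y)$. This is Cramér's theorem (Petrov, 1975, Chapter VIII).

Finally, with $D=|\sqrt x-\sqrt\lambda|$,
$$|x-\lambda|\le2D\sqrt x+D^2.\tag{A.2}$$

### A.2 Separating the centre from the tails

A *window* is a nonempty set $C=\{j:p_0(j)\ge t\}$ with $t>0$. It is a finite interval. Its *tails* are the parts of $S$ to its left and to its right. If $p_n\to p_0$ pointwise in $\mathcal U(S)$, the convergence also holds in $\ell_1$, so $p_n$ is eventually monotone on each tail.

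**Lemma A.1.** *Sample from $p_n$, where $p_n\to p_0$ pointwise in $\mathcal U(S)$. Let $f_n$ be $\hat p_n$ or $\check p_n$, and let $C$ be a window. Then*
$$\|f_n-p_0\|_1\xrightarrow{P}0,\qquad \max_C|f_n-p_n|=O_P(n^{-1/2}).$$
*Moreover, the following hold w.h.p.*

*(a) On each tail, $f_n$ is the monotone fit to $\bar p_n$ over the points of $\operatorname{supp}(f_n)$ in that tail.*

*(b) On $C$, $f_n$ maximizes $\sum_C\bar p_n\log f$ over nonnegative unimodal $f$ of total mass $\bar p_n(C)$.*

*Proof.* By Scheffé's lemma, $\|\bar p_n-p_0\|_1\to0$ in probability.

We first bound the modes of $f_n$. Translate so that $0\in S$; this point is observed w.h.p. Label $\operatorname{supp}(f_n)$ by consecutive integers, keeping the label $0$. Suppose that $f_n$ has a mode with label $m\ge1$. In these labels, $f_n(i)\le1/(|i-m|+1)$.

On the same set, define $r(0)=1$, $r(i)=1/m$ for $1\le i\le2m$, and $r=f_n$ elsewhere. Then $r$ is unimodal and has sum at most 4. The ratio $f_n/r$ is at most $1/m$ at $0$, at most $2$ on $[1,m/2]$, and at most $m$ on $(m/2,2m]$. Comparing $f_n$ with the normalized $r$ gives
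$$-\log4\le\sum\bar p_n\log(f_n/r)\le\log2-\big[\bar p_n(0)-\bar p_n(\{|j|>m/2\})\big]\log m.$$
The last term is written in the original coordinates, which is allowed because relabelling cannot increase distances. Negative labels are treated symmetrically.

For a sufficiently large constant $M$, w.h.p. the bracket exceeds $p_0(0)/2$ for all $m\ge M$, and the inequality fails for all such $m$. Also, every point of $S\cap[-M,M]$ is observed w.h.p. So w.h.p. all modes of $f_n$ lie in $[-M,M]$.

Now let $C$ be a window that w.h.p. contains a mode $\kappa$ of $f_n$. Then $f_n=\mathrm{uni}_\kappa[\bar p_n]$ on its support. W.h.p. $\min_C\bar p_n>\max_{S\setminus C}\bar p_n$, so no pooling crosses an end of $C$. This gives (a).

Any maximizer in (b) consists of block averages of $\bar p_n$ on $C$. It can therefore be joined to the tail fits to form a unimodal pmf, and (b) follows.

Normalize $\bar p_n$, $f_n$ and $p_n$ to pmfs on $C$. By (b), the Kullback–Leibler divergences of these pmfs satisfy
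$$\mathrm{KL}(\bar p_n\|f_n)\le\mathrm{KL}(\bar p_n\|p_n)=O_P(1/n).$$
Pinsker's inequality gives the stated rate on $C$.

This applies to all windows containing $S\cap[-M,M]$. Hence $f_n\to p_0$ in probability, pointwise and therefore in $\ell_1$. The modes of $f_n$ then lie in $\mathcal M$ w.h.p., so the argument applies to every window. ∎

The next lemma follows the proof of BJ, Theorem 5.1. Let $\theta=\max p_0$, and let $Y_n=\sqrt{n/\theta}\,(\bar p_n-\theta)$, restricted to $\mathcal M$.

**Lemma A.2.** *In Lemma A.1, suppose also that $\sqrt n(p_n-p_0)$ is bounded on $\mathcal M$. Then w.h.p. $\sqrt{n/\theta}\,(f_n-\theta)=\mathrm{uni}_\kappa[Y_n]$ on $\mathcal M$, for a $\kappa\in\mathcal M$ that maximizes $\|\mathrm{uni}_\kappa[Y_n]\|_2^2$ up to $o_P(1)$. If $p_n=p_0$, then $\sqrt n(f_n-p_0)\Rightarrow\varphi[\mathbb W_{p_0}]$ on every window.*

*Proof.* Apply Lemma A.1 with $C=\mathcal M$. Each candidate $f=\theta+\sqrt{\theta/n}\,\mathrm{uni}_\kappa[Y_n]$ consists of block averages of $\bar p_n$. Since $Y_n=O_P(1)$, a Taylor expansion gives
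$$n\sum_{\mathcal M}\bar p_n\log f=n\sum_{\mathcal M}f\log f=A_n+\tfrac12\|\mathrm{uni}_\kappa[Y_n]\|_2^2+o_P(1),$$
where $A_n$ does not depend on $\kappa$. This proves the first claim.

Maximizing this norm is the same as minimizing $\|Y_n-\mathrm{uni}_\kappa[Y_n]\|_2$. The unimodal projection of $\mathbb W_{p_0}$ on $\mathcal M$ is almost surely unique (BJ, Lemma B.5 and the proof of Theorem 5.1). On any other maximal interval where $p_0$ is constant, the splitting at window ends shows that w.h.p. $f_n$ is the monotone fit over that interval alone. The central limit theorem and continuity of $\mathrm{iso}$ and $\mathrm{anti}$ give the second claim. ∎

### A.3 One Chernoff bound for each level

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be a finite or summable sequence, and let $N_j\sim\mathrm{Poisson}(\lambda_j)$ be independent. Let $x$ be the decreasing fit, either to the nonzero counts or to all counts. The indices used in the fit are called *fitted*. Put $I(u,v)=u\log(u/v)-u+v$.

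**Lemma A.3.** *For $0\le a<b$, with $a>0$ in the first line,*
$$\begin{aligned}P\{\exists\text{ fitted }j:\ \lambda_j\le a,\ x_j\ge b+1\}&\le e^{-I(b,a)},\\ P\{\exists\text{ fitted }j:\ \lambda_j\ge b,\ x_j\le a\}&\le e^{-I(a,b)}.\end{aligned}\tag{A.3}$$
*Let $k\ge0$ be an integer and $t\ge1$. Outside an event of probability at most $2e^{-t^2/2}$,*
$$|\sqrt{x_j}-\sqrt{\lambda_j}|\le t+1+\frac1{k+2}\quad\text{for all fitted }j\text{ with }\lfloor\sqrt{\lambda_j}\rfloor=k.\tag{A.4}$$
*If $k\ge t^3$, the exceptional probability is at most $2e^{2-2t^2}$.*

*Proof.* Condition on the set of fitted indices. The fitted counts remain independent, and each is Poisson or zero-truncated Poisson. In both cases $N_j$ lies stochastically between $\mathrm{Poisson}(\lambda_j)$ and $1+\mathrm{Poisson}(\lambda_j)$. For the upper bound in the truncated case, condition on the first arrival of a Poisson process.

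Since $x$ decreases, the first event in (A.3) can be checked at the first fitted index with $\lambda_j\le a$. By (A.1), its probability is at most the probability that some running average of i.i.d. $\mathrm{Poisson}(a)$ variables $\zeta_i$ reaches $b$. On that event, the mean-one martingale $\prod_{i\le m}(b/a)^{\zeta_i}e^{a-b}$ reaches $e^{I(b,a)}$. Ville's inequality gives the bound.

For the second event, use the last fitted index with $\lambda_j\ge b$ and average backwards. The martingale is now $\prod_{i\le m}(a/b)^{\zeta_i}e^{b-a}$, with $\zeta_i\sim\mathrm{Poisson}(b)$.

To obtain (A.4), apply the first bound with $(a,b)=((k+1)^2,(k+1+t)^2)$. If $k\ge t$, apply the second with $(a,b)=((k-t)^2,k^2)$. If $k<t$, the lower bound on $x_j$ is trivial. When $|\sqrt u-\sqrt v|=t$ and $m=\sqrt{\max(u,v)}$,
$$I(u,v)\ge\frac{(u-v)^2}{2m^2}=2t^2\Big(1-\frac t{2m}\Big)^2.$$
This is always at least $t^2/2$, and it is at least $2t^2-2$ when $m\ge t^3$. ∎

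These bounds do not depend on the number of cells in a level. For the fit to the nonzero counts we also have $x_j\ge1$. Let $r\to\infty$, take $t=2\sqrt{\log r}$, sum over the levels below $r$, and use (A.2). For that fit, w.h.p. and uniformly in $(\lambda_j)$,
$$|x_j-\lambda_j|\le5(\log r)\sqrt{x_j}\quad\text{for all fitted }j\text{ with }\sqrt{\lambda_j}<r.\tag{A.5}$$

## B Proofs

Throughout, $N_j$ is the count at $j$, $\lambda_j$ is its mean, and $x_j$ is $n$ times the estimator. Left tails are handled by reflection.

### B.1 Proof of Theorem 3.1

Fix a window $C$. By Lemma A.1 and (P1), we may apply Lemma A.3 to its tails, at a cost of $p_0(S\setminus C)+o(1)$ in probability.

Rank the levels that occur in a tail, starting from the highest. A cell $j$ in the level of rank $r$ satisfies $r\le1/p_0(j)$ and $r\le\sqrt n+1$. Apply (A.4) to that level with $t=A\sqrt{\log(er)}$. Outside an event of probability at most $4\sum_r(er)^{-A^2/2}$, all fitted tail cells satisfy
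$$D_j:=|\sqrt{x_j}-\sqrt{\lambda_j}|\le(A+2)\sqrt{1+\log\min\{1/p_0(j),\sqrt n+1\}}.$$
Since $x_j\ge1$ and $\sqrt{x_j/n}\le\sqrt{p_0(j)}+D_j/\sqrt n$, inequality (A.2) gives, uniformly in $j$,
$$\begin{aligned}\frac{\sqrt n|\hat p_n(j)-p_0(j)|}{\hat p_n(j)^\beta}&\le2D_j(x_j/n)^{1/2-\beta}+D_j^2n^{\beta-1/2}\\&\le2(A+2)\,p_0(j)^{1/2-\beta}\sqrt{\log(e/p_0(j))}+o(1).\end{aligned}\tag{B.1}$$
Choose first $A$ and then $C$ large. The supremum outside $C$ is then arbitrarily small, with limiting probability arbitrarily close to one.

For the Gaussian process, put $m=2/(1-2\beta)$. Every pmf $f$ on $S$ satisfies
$$\sup_{j\notin C,\,f(j)>0}\frac{|\mathbb W_f(j)|}{f(j)^\beta}\le\Big(\sum_{j\notin C}f(j)|Z_j|^m\Big)^{1/m}+|\xi|\,f(S\setminus C)^{1-\beta}.$$
The right side is small in probability when $f(S\setminus C)$ is small.

The operator $\varphi$ averages within intervals on which $p_0$ is constant. It therefore does not increase the weighted supremum, either over $S\setminus C$ or over $S$. Together with Lemma A.2, these tail bounds prove the weak convergence.

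The last display also shows that $G_\beta(f)\Rightarrow G_\beta(p_0)$ as $f\to p_0$ in $\ell_1$. The limit is the norm of a nonzero centred Gaussian vector in the separable space $c_0(S)$. Its distribution function is therefore continuous and strictly increasing on $[0,\infty)$ (Bogachev, 1998, Chapters 3–4). So $q_\beta$ is $\ell_1$-continuous at $p_0$, and $q_\beta(\hat p_n)\to q_\beta(p_0)$ in probability. The limit of $T_\beta(\hat p_n,p_0)$ is bounded by $G_\beta(p_0)$, which gives validity. ∎

### B.2 Proof of Theorem 3.2

Sample from $p_n\to p_0$, and let $d_n=E|S_n|\to\infty$. Occupancy indicators are negatively correlated, so $\operatorname{Var}|S_n|\le d_n$ and $|S_n|/d_n\to1$ in probability. Fix $\tau>-\log(1-\alpha)$, and define $u=u_n\to\infty$ by $d_nP(|Z|>u)=\tau$.

*The quantile.* Condition on the sample and write $s=|S_n|$. The coordinates defining $G_{1/2}(\hat p_n)$ are $Z_j-\sqrt{\hat p_n(j)}\,\xi$. At least $s-\sqrt s$ of them have $\hat p_n(j)\le s^{-1/2}$. The conditional probability that $G_{1/2}(\hat p_n)\le u$ is thus at most
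$$P(|\xi|>s^{1/8})+P(|Z|\le u+s^{-1/8})^{s-\sqrt s}\ \xrightarrow{P}\ e^{-\tau}<1-\alpha.$$
Therefore
$$q_{1/2}(\hat p_n)\ge u\quad\text{w.h.p.}\tag{B.2}$$

*The error.* The inequality $|x-\lambda|\le u\sqrt x$ says that $x\in[a_-(\lambda),a_+(\lambda)]$, where
$$a_\pm(\lambda)=\big(\sqrt{\lambda+u^2/4}\pm u/2\big)^2.$$
Both endpoints increase with $\lambda$. Call a vector *good* if each of its coordinates lies in its interval. A decreasing fit to a good vector on a right tail is again good, because $\mathrm{anti}$ preserves order and fixes the sequences $a_\pm(\lambda_j)$.

Fix a window $C$. By Lemma A.1, $x$ is good on $C$ w.h.p. Replace the tail counts by independent Poisson variables, using (P1).

Call a tail cell *large* if $\lambda_j\ge u^{10}$. Each large cell contributes at least $1-e^{-u^{10}}$ to $d_n$, so there are at most $(1+o(1))d_n$ of them. For these cells,
$$\frac{a_\pm(\lambda_j)-\lambda_j}{\sqrt{\lambda_j}}=\pm u+O(u^{-3}).$$
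By (P2) and independence, the counts in the large cells are all good with probability at least $e^{-\tau}-o(1)$.

In each tail, first fit the remaining observed cells by themselves. By (A.5) with $r=u^5$, this fit is good w.h.p., since $25\log u\le u$ eventually. Pooling may be done in any order, so the full tail fit is the decreasing fit to the large counts followed by this preliminary fit. It is good whenever both parts are good.

With (B.2), this gives $\liminf\gamma_{n,1/2}(p_n)\ge e^{-\tau}-p_0(S\setminus C)$. Let $C\uparrow S$ and $\tau\downarrow-\log(1-\alpha)$. ∎

### B.3 Proof of Theorem 3.3

**Part 1.** Define $z$ by $P(|Z|>z)=\alpha$. Take $\lambda>0$ outside the countable set $\{m\pm z\sqrt m:m\ge1\}$, and let $n=\lfloor\lambda/p_0(k)\rfloor$ with $k\to\infty$. Since $p_0(j+1)/p_0(j)\to0$,
$$\lambda_k\to\lambda,\qquad\lambda_{k-1}\to\infty,\qquad\sum_{j>k}\lambda_j\to0.$$
So w.h.p. the largest observation $J$ is $k$ or $k-1$.

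Choose a window $\{0,\dots,b\}$ beyond which the ratios $p_0(j+1)/p_0(j)$ are at most $1/4$. By Chebyshev's inequality, w.h.p. $N_j/\lambda_j\in(1/2,3/2)$ for all $b<j<k$. Hence w.h.p. the tail counts decrease, and $x_j=N_j$ on the tail.

Because $\beta>1/2$, we have $\sum_{j<i}\lambda_j^{1/2-\beta}=o(\lambda_i^{1/2-\beta})$ for $i\in\{k-1,k\}$. Using $E|N_j-\lambda_j|\le\sqrt{\lambda_j}$ on the tail and Lemma A.1 on the window, we obtain
$$n^{1/2-\beta}T_\beta(\hat p_n,p_0)=N_J^{1/2-\beta}\Big(\frac{|N_J-\lambda_J|}{\sqrt{N_J}}+o_P(1)\Big).$$
On the same scale, the $j$th Gaussian coordinate has standard deviation $x_j^{1/2-\beta}\sqrt{1-\hat p_n(j)}$. The last coordinate again dominates the sum of the others, so
$$n^{1/2-\beta}q_\beta(\hat p_n)=N_J^{1/2-\beta}(z+o_P(1)).$$

The pair $(N_k,(N_{k-1}-\lambda_{k-1})/\sqrt{\lambda_{k-1}})$ converges to independent variables $N\sim\mathrm{Poisson}(\lambda)$ and $Z$. The probability of noncoverage therefore tends to
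$$P\{N\ge1,\ |N-\lambda|>z\sqrt N\}+\alpha e^{-\lambda}.$$
It remains to choose $\lambda$ so that $\pi:=P\{|N-\lambda|>z\sqrt N\mid N\ge1\}$ exceeds $\alpha$.

- If $z<1$, then $\pi\to1$ as $\lambda\downarrow0$.
- If $1\le z<1.2$, take $\lambda\in(1+z,2.2)$. Both $N=1$ and $N\ge5$ give noncoverage. Hence $\pi\ge2.2/(e^{2.2}-1)+1-7e^{-2}>0.32>\alpha$.
- If $z\ge1.2$, take $\lambda$ just above $1+z$, so that $\pi\ge\lambda e^{-\lambda}$. It suffices that $(1+z)e^{-1-z}/P(|Z|>z)>1$. This holds at $z=1.2$, and the logarithmic derivative of the ratio is at least $z-z/(1+z)>0$.

**Part 2.** For a large integer $d$, put $\theta=1/(d+1)$, $\ell=\log d$ and $H=\sqrt{2.5\,\ell}$. Define
$$p_0(j)=\theta\,2^{-(j-d)_+},\qquad h(j)=H\sqrt\theta\,(1_{\{j=1\}}-1/d)\,1_{\{j\le d\}},\qquad j\ge1.$$
Then $p_n$ is a decreasing pmf for large $n$. With $d$ fixed and $n\to\infty$, the vector $Y_n$ of Lemma A.2 converges in law to $Y+a\mathbf 1$, where
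$$Y=(H+Z_1,Z_2,\dots,Z_d),\qquad a=-H/d-\sqrt\theta\,\xi.$$
Adding a constant vector does not change the differences between the values $\|\mathrm{uni}_\kappa[Y]\|_2^2$.

We study $Y$ as $d\to\infty$. We have $E\|\mathrm{iso}[Z_{1:m}]\|_2^2=\sum_{i\le m}1/i$ (Amelunxen et al., 2014). Gaussian concentration then gives $\|\mathrm{iso}[Z_{1:m}]\|_2^2=(1+o_P(1))\log m$. The end values of this fit are $O_P(1)$, by (A.1) and the strong law. The same statements hold for $\mathrm{anti}$.

If $\kappa\le20$, enlarging the cone by freeing its first 20 coordinates gives
$$\|\mathrm{uni}_\kappa[Y]\|_2^2\le\sum_{j\le20}Y_j^2+\|\mathrm{anti}[Z_{21:d}]\|_2^2=(3.5+o_P(1))\,\ell.\tag{B.3}$$

Let $Q$ be the number of $j\in[d/3,2d/3]$ with $Z_j>\sqrt{1.8\,\ell}$. Then $EQ=d^{0.1+o(1)}$, so $E|Q/EQ-1|\to0$. Choose $m$ uniformly among these indices.

Compare $(m,Z_{1:d})$ with the model in which $m$ is uniform on the middle third, $Z_m$ is conditioned to exceed $\sqrt{1.8\,\ell}$, and the other coordinates are independent standard normal. On $\{Q\ge1\}$ the density ratio is $Q/EQ$. The total variation distance therefore tends to zero, and we may work in the second model.

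There, w.h.p. $Z_m$ exceeds the first value of $\mathrm{anti}[Z_{m+1:d}]$, so
$$\|\mathrm{anti}[Y_{m:d}]\|_2^2=Z_m^2+\|\mathrm{anti}[Z_{m+1:d}]\|_2^2\ge(2.8-o_P(1))\,\ell.$$
With $v=\mathrm{iso}[Z_{1:m-1}]$, we also have
$$\|\mathrm{iso}[Y_{1:m-1}]\|_2^2\ge2\langle Y_{1:m-1},v\rangle-\|v\|_2^2=\|v\|_2^2+2Hv_1=(1+o_P(1))\,\ell.$$
Thus $\|\mathrm{uni}_m[Y]\|_2^2\ge(3.8-o_P(1))\ell$, which w.h.p. exceeds the bound (B.3) by more than one. Also, w.h.p. the average of the first 20 coordinates of $Y+a\mathbf1$ is below $H/10$.

Take $d$ so large that these two events hold together with probability above $1-\delta$. By Lemma A.2 and the portmanteau theorem, with lower limiting probability at least $1-\delta$ the MLE uses some $\kappa>20$ and the first 20 coordinates of $Y_n$ average less than $H/10$. The first value of an increasing fit is the smallest initial average. So, on this event,
$$\sqrt{n/\theta}\,\big(p_n(1)-\hat p_n(1)\big)\ge(0.9-1/d)H,$$
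and therefore $T_\beta(\hat p_n,p_n)\ge\theta^{1/2-\beta}(0.9-1/d)H-o_P(1)$.

On the other hand, $q_\beta(\hat p_n)\to q_\beta(p_0)$ in probability, by Lemma A.1 and Section B.1. Moreover,
$$\theta^{\beta-1/2}G_\beta(p_0)\le\max_{j\le d}|Z_j|+\sup_{i\ge1}2^{-i(1/2-\beta)}|Z_{d+i}|+|\xi|,$$
so $q_\beta(p_0)\le(1+o(1))\,\theta^{1/2-\beta}\sqrt{2\ell}$ as $d\to\infty$. Since $0.9\sqrt{2.5}>\sqrt2$, every sufficiently large fixed $d$ gives the result. ∎

### B.4 Proof of Theorem 4.1

We reduce the problem to many independent tests, as is usual for exact constants in supremum norm (Korostelev, 1993). The work lies in placing $L^{1-o(1)}$ such tests near an arbitrary $p_0$, while preserving unimodality and total mass.

Write $L=L_n(p_0)$, $c=c_n$, $c'=(1-\eta/2)c$, $R=\lceil4c\rceil$ and $\lambda_j=np_0(j)$. Fix $\varepsilon\in(0,1/4)$ and a window $C$ with $p_0(S\setminus C)\le\varepsilon$. One of the tails contains at least $(L-|C|)/2$ levels. Suppose it is the right tail.

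*Step 1: a staircase.* For each integer $g\ge R^5$, collect into a group the cells of this tail with $\lfloor\sqrt{\lambda_j}/R\rfloor=g$. Each group is finite and contains at most $R$ levels. The number of nonempty groups is therefore at least
$$\frac{L-|C|}{2R}-R^5=L^{1-o(1)}.$$
Replace the $\lambda_j$ in each group by their average. This preserves monotonicity and total mass, and changes each $\sqrt{\lambda_j}$ by at most $R$.

Form $K=L^{1-o(1)}$ disjoint triples of consecutive nonempty groups, numbered from left to right. In each triple, the square roots of the first and third values differ by at least $R$. So triple $k$ contains adjacent groups whose values $A_k>B_k$ satisfy $\sqrt{A_k}-\sqrt{B_k}\ge2c$. In particular,
$$A_k-B_k\ge2c\sqrt{A_k}.\tag{B.4}$$

*Step 2: free cells.* For odd $k$, select the last cell with value $A_k$ and put $v_k=A_k$. For even $k$, select the first cell with value $B_k$ and put $v_k=B_k$. Given $\omega\in\{0,1\}^K$, assign to the $k$th selected cell the mean
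$$v_k+(-1)^k\,2c'\omega_k\sqrt{v_k}.$$
By (B.4), this lies in $[B_k,A_k]$. The tail thus remains decreasing, and all selected means are at least $R^{12}$. The square root of each selected mean moves by at most $2c$.

*Step 3: normalization.* The sum of the means has changed by
$$\Delta(\omega)=2c'\sum_k(-1)^k\omega_k\sqrt{v_k}.$$
Multiply the means on $C$ by $1-\Delta(\omega)/(np_0(C))$, and divide all means by $n$. Call the result $p^\omega$. It has total mass one.

Let $\omega$ be uniform on $\{0,1\}^K$. The $v_k$ decrease and the signs alternate, so $|E\Delta|\le c\sqrt n$. Also, $\operatorname{Var}\Delta\le c^2\sum_kv_k\le c^2n$. Since $\rho_n/c\to\infty$, the set
$$\Omega_n=\{\omega:|\Delta(\omega)|\le\rho_n\sqrt n/2\}$$
has probability tending to one.

For $\omega\in\Omega_n$, the square roots of the means change by at most $2|\Delta|/\sqrt n\le\rho_n$ on $C$. Elsewhere they change by at most $R+2c$, which is eventually below $\rho_n$. The factor applied on $C$ tends to one uniformly, and $\min_Cp_0>\max_{S\setminus C}p_0$. Hence, for large $n$, $p^\omega$ is unimodal and belongs to $\mathcal B_n$ for all $\omega\in\Omega_n$.

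*Step 4: a short band recovers $\omega$.* All selected cells are observed, except with probability at most $Ke^{-R^{12}}\to0$. The two possible means of the $k$th selected cell are $2c'\sqrt{v_k}$ apart, and both equal $(1+o(1))v_k$, uniformly in $k$.

On $E_n(p^\omega)$, the interval $n\mathcal J_n$ at this cell contains the true mean. Its length is at most $2(1-\eta+o(1))c\sqrt{v_k}<2c'\sqrt{v_k}$, so it excludes the other mean. The band therefore determines $\omega$.

*Step 5: recovery is unlikely.* Given the counts outside $C$, the law of the sample does not depend on $\omega$. Any rule for recovering $\omega$ is thus a randomized function of those counts. By (P1), for $\omega\in\Omega_n$ and large $n$, we may replace the counts by independent Poisson variables at a cost of at most $2\varepsilon$.

In the Poisson model with uniform $\omega$, the posterior is a product measure. The best probability of recovering all of $\omega$ is therefore $\prod_k(1-e_k)$, where $e_k$ is the Bayes error for the $k$th pair of means.

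The Bayes test compares the count with a threshold. Wherever the threshold lies, one of the two errors is at least the corresponding tail probability beyond the midpoint of the means. Since $v_k\ge R^{12}$, (P2) gives, uniformly in $k$,
$$e_k\ge(\tfrac12-o(1))P(Z>c')=L^{-(1-\eta/2)^2+o(1)}.$$
As $K=L^{1-o(1)}$, the product tends to zero. Averaging over $\Omega_n$ yields
$$\limsup_n\inf_{p\in\mathcal B_n}P_p(E_n(p))\le2\varepsilon,$$
and $\varepsilon$ was arbitrary.

For the last assertion, take $\mathcal J_n(j)=f_n(j)\pm(1-\eta)c\sqrt{f_n(j)/n}$. If $T_{1/2}(f_n,p)\le(1-\eta)c$, these intervals cover $p$. Moreover, $f_n(j)/p(j)\to1$ uniformly over the observed cells with $np(j)\ge c^{12}$. So for large $n$ the event $E_n(p)$ holds with $\eta/2$ in place of $\eta$. ∎

### B.5 Proof of Theorem 4.2

Put $L=L_n(p_n)$. This tends to infinity, since $p_n\to p_0$ and $p_0$ takes infinitely many values. Define $t$ by $2t=\sqrt{2\log L}+1/4$. Fix a window $C$. By Lemma A.1, the studentized error on $C$ is $O_P(1)$.

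Poissonize the tails, and apply (A.4) to every level $k\ge t^3$ that occurs in them. The total exceptional probability is at most
$$4Le^{2-2t^2}\le4e^2\exp\big(-\tfrac14\sqrt{2\log L}\big)\to0.$$
At these levels $\sqrt{x_j}\ge t^3-t-2$, so (A.2) gives
$$|x_j-\lambda_j|/\sqrt{x_j}\le2t+2+o(1)=\sqrt{2\log L}+\tfrac94+o(1).$$
At the remaining levels, (A.5) bounds the same ratio by $5\log(t^3+1)=o(t)$. The first assertion therefore holds with lower limiting probability at least $p_0(C)$. Let $C\uparrow S$.

On the event just obtained, every $j\in S_n$ satisfies
$$|\sqrt{x_j}-\sqrt{\lambda_j}|\le D:=\sqrt{2\log L}+5/2.$$
The true and estimated levels of an observed cell thus differ by at most $D+1$. The expected number of true levels containing no observed cell is at most $\sum_{k\ge0}e^{-k^2}<2$. Hence, w.h.p.,
$$\frac{L}{2(2D+3)}\le L_n(\hat p_n)\le(2D+3)L.$$
So $\log L_n(\hat p_n)=\log L+O_P(\log\log L)$, which proves the second assertion.

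Finally, every sequence $p_n\in\mathcal B_n$ converges to $p_0$. Along such a sequence, $L_n(p_n)$ and $L_n(p_0)$ differ by a factor of at most $2\rho_n+3=L_n(p_0)^{o(1)}$. The uniform statements follow. ∎

### B.6 Proof of Theorem 5.1

**Part 1.** The tails of $p_0$ are monotone, so $\sum p_0^{1-2\beta}<\infty$ implies the stated decay. All of Section B.1 applies to $\check p_n$, except that (B.1) covers only cells with $x_j\ge1$.

By the second bound in (A.3) with $a=1$, the largest $\lambda_j$ among tail cells with $0<x_j<1$ is $O_P(1)$. The decay condition gives $p_0(\{|j|>y\})=o(y^{-2\beta/(1-2\beta)})$. So the number $V_n$ of integers in the sample range is $o_P(n^{1/(2\beta)-1})$.

Every positive value of $\check p_n$ is a block average containing an observation, and is therefore at least $1/(nV_n)$. Uniformly over the remaining cells, the weighted error is at most
$$\sqrt n\cdot O_P(1/n)\cdot(nV_n)^\beta=o_P(1).$$

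**Part 2.** Choose integers $n_k$ recursively, with $n_1$ large, so that
$$\log n_k\ge k^4,\qquad n_{k+1}\ge n_k^2m_k,\qquad\text{where } m_k=\big\lceil n_k^{1/(2\beta)-1}(\log n_k)^{2/\beta}\big\rceil.$$
Divide $\{1,2,\dots\}$ into consecutive blocks. Block $k$ consists of one cell $j_k$ of mass $1/(kn_k)$, followed by a plateau of $m_k$ cells, each of mass $b_k=k/(n_km_k)$. Put the remaining mass, which exceeds $1/2$, at $0$.

The resulting pmf $p_0$ is decreasing. For $1-2\beta<s\le1$, block $k$ contributes
$$(kn_k)^{-s}+m_kb_k^s=n_k^{(1-s)/(2\beta)-1+o(1)}$$
to $\sum p_0^s$. The limiting exponent is negative, so the series converges.

Take $n=n_k$ and let $k\to\infty$. The expected counts are $1/k$ at $j_k$, $k$ on the following plateau, and $o(1)$ beyond it. So w.h.p. the cell $j_k$ is empty, it lies within the sample range, and nothing is observed beyond the plateau.

The values of $\bar p_n$ on the plateau are exchangeable, so their running averages form a reverse martingale with mean $b_k$. By Doob's inequality, their maximum exceeds $kb_k$ with probability at most $1/k$. Lemma A.1 and (A.1) then give $0<\check p_n(j_k)\le kb_k$ w.h.p.

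For large $k$, we have $kb_k\le1/(2kn)$ and $(kb_k)^\beta\le k\,n^{-1/2}(\log n)^{-2}$. Hence, w.h.p.,
$$T_\beta(\check p_n,p_0)\ge\frac{\sqrt n}{2kn\,(kb_k)^\beta}\ge\frac{(\log n)^2}{2k^2}\ge\log n.$$
On the same event, $\check p_n$ has at most $1+k(m_k+1)=n^{O(1)}$ support points. Each Gaussian coordinate in $G_\beta(\check p_n)$ has variance at most one, because $\beta\le1/2$. A union bound gives $q_\beta(\check p_n)=O(\sqrt{\log n})$. The coverage therefore tends to zero along $n_k$. ∎
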